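# When Field Knowledge Is Common Knowledge

Claude

*Autonomous unpublished manuscript*

### Lower bounds for weighted modal logics of bounded depth

**Abstract.** Liang and Wáng axiomatize field knowledge with strong completeness, and common knowledge with weak completeness only. We study the reflexive similarity frames on which the two notions coincide under every assignment of abilities. Their logic is decidable but not compact. Strong completeness requires a finite bound $k$ on the number of iterations of mutual knowledge needed to reach field knowledge. For $n\ge2$ agents, at most $m$ abilities, a finite bound $k$ and a language with distributed knowledge, we prove that the logic is undecidable exactly when $n$, $m$ and $k$ are all at least three. In these cases it also has no finite axiomatization and lacks the finite model property. If the coincidence is required only for the agents' actual abilities, undecidability holds for all $n,k\ge4$, already in the language of individual knowledge.

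## 1 Introduction

We first explain the question (Section 1.1), and then describe the answer and its relation to earlier work (Section 1.2).

### 1.1 Two notions of shared knowledge

Suppose that Alice is trained in music and philosophy, and Bob in music and mathematics. In the framework of Liang and Wáng [11], their *field knowledge* is what music alone can settle. Their *common knowledge* is the limit of "both know", "both know that both know", and so on. In general neither implies the other. The two also differ in their proof theory: the finite systems of [11] are strongly complete when common knowledge is absent, and only weakly complete when it is present.

In the first example of [11], however, the two notions coincide. They do so however the abilities are distributed, and two iterations of mutual knowledge suffice to reach them. We call a reflexive frame *coherent* if the notions always coincide on it, and we call the number of iterations needed its *depth*. One may hope that on coherent frames common knowledge inherits a finite, strongly complete system from field knowledge. We examine how far this improvement is possible.

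### 1.2 Bounding the depth

The logic of all coherent frames is the classical S5 logic of common and distributed knowledge. It is decidable and finitely axiomatizable, but not compact. Any class of coherent frames that admits a strongly complete system for field knowledge has bounded depth. Conversely, the class of all coherent frames of depth at most $k$ has a compact logic. These classes are therefore the natural candidates.

Our main result classifies their logics, for $n\ge2$ agents, at most $m$ abilities ($m=\infty$ is allowed), and any language of [11] that contains distributed knowledge.

| Parameters | Logic |
|---|---|
| no bound on the depth | decidable |
| $k$ finite, $\min(n,m,k)\le2$ | compact and decidable |
| $k$ finite, $\min(n,m,k)\ge3$ | compact, undecidable, not finitely axiomatizable |

We also prove undecidability, for $n,k\ge4$, when only the agents' actual abilities are constrained. In classical terms, $\mathbf{S5}_n$ becomes undecidable when one adds that mutual knowledge stabilizes at level $k$ in every group.

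The logics of all similarity models are decidable [10], and their connection with data tables is described in [12]. The closest negative results concern $\mathbf{S5}^3$, the logic of tables with three columns in which *every* combination of values occurs [8, 13, 6]. Allowing combinations to be missing is a standard way to regain decidability [1]. Bounding the diameter of a single reflexive symmetric relation also gives a decidable logic [7]. Our undecidable logics allow missing combinations and do not contain the commutativity axioms, so they lie outside the intervals treated in [13, 6]. We show that every finite bound $k\ge3$, however large, nevertheless lets a formula recover a full product.

For finitely many abilities, coherence is a form of residual connectedness in incidence geometry [3]. The finite models for unbounded depth use Cayley structures as in [4], together with the retractable groups of [2].

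## 2 Logics

### 2.1 Syntax

Fix a finite set $\mathsf{Ag}$ of $n\ge2$ agents. A *group* is a nonempty subset of $\mathsf{Ag}$. The language $\mathcal{ELCDF}$ is given by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\to\varphi)\mid K_a\varphi\mid C_G\varphi\mid D_G\varphi\mid F_G\varphi .$$
The other seven languages of [11] omit some of $C,D,F$. For example, $\mathcal{EL}$ has only the $K_a$, and $\mathcal{ELD}$ adds the $D_G$.

We write $E_G\varphi$ for $\bigwedge_{a\in G}K_a\varphi$, and $E_G^k$ for $k$ iterations of $E_G$. Hats denote duals. For a word $u=a_1\cdots a_r$ of agents, $K_u$ abbreviates $K_{a_1}\cdots K_{a_r}$.

### 2.2 Semantics

**Definition 2.1.** A *frame* is a triple $(W,A,E)$, where $W$ is a nonempty set of states, $A$ is a set of abilities, and $E:W\times W\to\wp(A)$ satisfies
$$E(s,t)=E(t,s),\qquad E(s,t)=A\iff s=t .$$
A *model* adds a capability function $C:\mathsf{Ag}\to\wp(A)$ and a valuation.

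These are the similarity models of [11] with the condition $E(s,s)=A$ added. We assume this reflexivity throughout.

For $X\subseteq A$, put $R_X=\{(s,t)\mid X\subseteq E(s,t)\}$. Thus $R_{X\cup Y}=R_X\cap R_Y$. We write $R_a$ for $R_{C(a)}$. Each of $K_a$, $D_G$ and $F_G$ is the box of $R_X$, where its *ability set* $X$ is, respectively,
$$C(a),\qquad \bigcup_{a\in G}C(a),\qquad \bigcap_{a\in G}C(a).$$
The operator $C_G$ is the box of the transitive closure $(\bigcup_{a\in G}R_a)^+$.

A *$G$-walk* is a sequence of $R_a$-steps with $a\in G$, and its *word* lists the agents used. By reflexivity a walk can be lengthened with steps that stay in place. We use *$G$-component* and *$G$-distance* accordingly.

**Definition 2.2.** A frame is *coherent* if $C_Gp\leftrightarrow F_Gp$ holds throughout every model on it, for every $G$. Equivalently, for all $C$ and $G$,
$$\Big(\bigcup_{a\in G}R_{C(a)}\Big)^{+}=R_{\bigcap_{a\in G}C(a)}. \tag{1}$$
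It has *depth at most $k$* if the exponent $+$ can always be replaced by $k$.

For $k,m\in\{1,2,\dots,\infty\}$, let $\mathsf{Coh}(k,m)$ be the class of coherent frames of depth at most $k$ with at most $m$ abilities. Here $\infty$ imposes no restriction.

A *table* is a nonempty set of rows $W\subseteq\prod_{\alpha\in A}V_\alpha$, regarded as a frame by $E(s,t)=\{\alpha\mid s_\alpha=t_\alpha\}$. A *gallery* from $s$ to $t$ is a sequence of rows that changes one column at a time and never changes a column on which $s$ and $t$ agree.

**Proposition 2.3.** *A frame with finitely many abilities is coherent iff it is isomorphic to a table in which any two rows are joined by a gallery. If galleries of at most $k$ steps always exist, its depth is at most $k$.*

**Proof.** Assume coherence. By (1) for singleton groups, each $R_{\{\alpha\}}$ is an equivalence relation. Sending a state to its tuple of classes gives a table. Let $s,t$ differ exactly on $\Delta$. If $|\Delta|\ge2$, split $\Delta$ into nonempty parts $\Delta_1,\Delta_2$, and apply (1) to $A\setminus\Delta_1$ and $A\setminus\Delta_2$. This joins $s$ to $t$ by steps that each change a proper subset of $\Delta$. Induction on $|\Delta|$ gives a gallery.

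Conversely, the inclusion from left to right in (1) holds in every table. If $s,t$ agree on $\bigcap_{a\in G}C(a)$, each step of a gallery between them changes a column that some member of $G$ lacks. So the gallery is a $G$-walk. ∎

**Example 2.4.** The frame of Alice and Bob in [11] has a constant column for music and all four rows $00,01,10,11$ for philosophy and mathematics. It is coherent, of depth $2$. If only $00$ and $11$ are kept, the actual row is common knowledge but not field knowledge. The staircase $\{(i,i),(i+1,i)\mid i\in\mathbb N\}$ is coherent and has no finite depth.

### 2.3 Compactness

**Lemma 2.5.** *Every model on a frame in $\mathsf{Coh}(k,m)$ can be replaced by one on a frame in $\mathsf{Coh}(k,m)$ with at most $2^n$ abilities, keeping the states and the truth values of all formulas.*

**Proof.** Partition the abilities according to which agents have them, and take the blocks as new abilities. An edge or agent receives a block if it had all its members. For a set $X$ of blocks, the new $R_X$ is the old $R_{\bigcup X}$. The map $X\mapsto\bigcup X$ preserves unions and intersections. Hence truth, (1) and the bound on depth are preserved. ∎

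**Proposition 2.6.**

1. *If consequence over a class of coherent frames is compact, in a language containing $F$ or $C$, then the class is contained in $\mathsf{Coh}(k,\infty)$ for some finite $k$.*
2. *For finite $k$, consequence over $\mathsf{Coh}(k,m)$ is compact, and its validities are recursively enumerable.*

**Proof.** For the first item, the set $\{E_G^jp\mid j\ge1\}$ entails $F_Gp$, equivalently $C_Gp$. By compactness and reflexivity, a single $E_G^kp$ entails it. Take the largest such $k$ over the finitely many groups.

For the second, Lemma 2.5 leaves finitely many choices of $A$ and $C$. For each choice, the frames are defined by one first-order sentence about the relations $R_{\{\alpha\}}$. After replacing $C_G$ by $F_G$, all formulas have first-order translations. Apply first-order compactness and completeness. ∎

In particular, the staircase shows that field knowledge has no strongly complete finitary system over all coherent frames.

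## 3 Decidability and Axiomatizability

By a *finite axiomatization* we mean finitely many axiom schemes, together with modus ponens, necessitation rules and, if $C_G$ is present, the induction rule of [11]:
$$\text{from }\varphi\to E_G(\varphi\wedge\psi)\text{ infer }\varphi\to C_G\psi .$$
All eight systems of [11] have this form.

### 3.1 Commuting frames and a forcing formula

A *commuting frame* $\mathfrak F=(V,\sim_1,\sim_2,\sim_3)$ has three pairwise commuting equivalence relations, interpreting boxes $\Box_1,\Box_2,\Box_3$. It is a *product* if $V=U_1\times U_2\times U_3$ and $\sim_i$ is agreement outside coordinate $i$. The logic of products is $\mathbf{S5}^3$. We use the following published results; see also [5, Chapter 8].

**Fact 3.1.**

1. (Maddux [13].) Satisfiability on products is undecidable, and so is satisfiability on commuting frames.
2. (Hirsch, Hodkinson and Kurucz [6].) Some formula is satisfiable on a product but on no finite product. It is undecidable whether a finite frame with three relations validates $\mathbf{S5}^3$.

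Fix a finite $k\ge3$. The idea is to place two marked states so far apart that a walk of $k$ steps between them must take a prescribed route.

For a group $H$, an agent $j\notin H$ and variables $c,t,g$, define
$$\mathrm{Tight}(H,j,t,g)=\big(c\to\hat E_H^k t\wedge\hat K_jg\big)\wedge\big(t\to E_H^{k-1}(\hat K_jg\to c)\big)\wedge\bigwedge_u\big(t\to K_u\neg g\big).$$
Here $u$ ranges over the words of length $k$ over $H\cup\{j\}$ that are not in $H^{k-1}j$. The formula holds everywhere exactly when:

- **(T1)** every $c$-state has an $H$-walk of $k$ steps to a $t$-state, and a $j$-step to a $g$-state;
- **(T2)** every $(H\cup\{j\})$-walk of $k$ steps from a $t$-state to a $g$-state has its word in $H^{k-1}j$, and its penultimate state satisfies $c$.

**Lemma 3.2 (exchange).** *Let the $R_a$ be equivalence relations. Let $Z$ be an $(H\cup\{j\})$-component of diameter at most $k$, throughout which $\mathrm{Tight}(H,j,t,g)$ holds. For any $c$-states $s,s'\in Z$, there is a $c$-state $w$ in the $H$-component of $s$ with $w\,R_j\,s'$.*

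**Proof.** By (T1), choose a $t$-state in the $H$-component of $s$ and a $g$-state in the $R_j$-class of $s'$. Join them by an $(H\cup\{j\})$-walk of $k$ steps. By (T2), its penultimate state is as required. ∎

### 3.2 Lower bounds

We use three arguments. Padding a product with an odd cycle embeds $\mathbf{S5}^3$ (Section 3.2.1). Applying the same padding to finite frames rules out finite axiomatizations (Section 3.2.2). Adding paths handles a single capability function (Section 3.2.3).

#### 3.2.1 Proof by padding with an odd cycle

Let $n\ge3$, and name three of the agents $1,2,3$. Label the edges of the cycle $\mathbb Z_{2k+1}$, starting with the edge from $0$ to $1$, by the word
$$\underbrace{2\,1\,2\,1\cdots}_{k-1}\ \ 3\,1\,2\ \ \underbrace{\cdots1\,3\,1\,3}_{k-1}.$$
For $k=3$ this is $21\,312\,13$. An *$i$-segment* is a component of the cycle after its $i$-edges are deleted. Inspection of the word gives three properties.

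- **(W1)** Adjacent edges have different labels.
- **(W2)** For $i\ne j$, the pattern $i,j,i,j$ occurs as a cyclic subsequence.
- **(W3)** The $1$-, $2$- and $3$-segments through $0$ are $\{-1,0,1\}$, $\{-(k-1),\dots,0\}$ and $\{0,\dots,k-1\}$, respectively. Each has at most $k-1$ edges. Every other segment has at most three edges.

For a position $x$, let $I_x$ be the set of $i$ such that $x$ is outside the $i$-segment through $0$. If an $i$-edge joins $x$ and $y$, then $I_x\cup\{i\}=I_y\cup\{i\}$. In a commuting frame, let $\sim_I$ be the equivalence relation generated by the $\sim_i$ with $i\in I$.

**Definition 3.3 (padding).** For a commuting frame $\mathfrak F$, the states of $\mathfrak F^\circ$ are the pairs $(x,[v])$, where $x\in\mathbb Z_{2k+1}$ and $[v]$ is a $\sim_{I_x}$-class. Put $(x,[v])\,R_i\,(y,[v'])$ iff

- $x=y$ or an $i$-edge joins $x$ and $y$, and
- $v\sim_{I_x\cup\{i\}}v'$.

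Let $A=\{\alpha_1,\alpha_2,\alpha_3\}$. Put $C(i)=A\setminus\{\alpha_i\}$ for $i\le3$, and $C(a)=A$ for any other agent. Interpret a modality with ability set $X$ by the equivalence relation generated by the $R_i$ with $\alpha_i\notin X$. Interpret $C_G$ as $F_G$.

By (W1), each $R_i$ is an equivalence relation. For distinct $i,j\le3$, the operator $D_{ij}$ is interpreted by equality. In general $\mathfrak F^\circ$ is just a Kripke frame for our language. For products it is a coherent frame.

**Lemma 3.4.** *If $\mathfrak F$ is a product, then $\mathfrak F^\circ$ is a table in $\mathsf{Coh}(k,3)$, and the interpretation above agrees with its similarity semantics under $C$.*

**Proof.** For positions $x,y$, let $J$ be the set of $i$ for which they lie in the same $i$-segment. For each $i\in J$, one of the two arcs between $x$ and $y$ has no $i$-edge. The same arc works for all of $J$. Otherwise, for some $i\neq j$, all $i$-edges would lie on one arc and all $j$-edges on the other, contrary to (W2). By (W1), this arc has at most one edge if $|J|=2$, and none if $|J|=3$.

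Give $(x,[u])$ the following entry in column $\alpha_i$: it is $u_i$ if $i\notin I_x$, and otherwise a fresh name for the $i$-segment of $x$. By the preceding paragraph, distinct states receive distinct rows, and $R_i$ is agreement outside column $\alpha_i$.

We construct a gallery from $(x,[u])$ to $(y,[u'])$. Follow the arc just described, or the shorter arc if $J=\emptyset$. At each $i$-edge, also replace $u_i$ by $u'_i$. The labels used are exactly those outside $J$, and the two rows differ in all these columns. Then use one more step for each $i\in J$ on which the rows differ. Such a step is needed only if the shared $i$-segment contains $0$.

The number of steps is bounded as follows.

- If $J=\emptyset$, it is at most $k$.
- If $|J|=1$, it is at most $(k-1)+1$ or at most $3$, by (W3).
- If $|J|\ge2$, it is at most $3$.

Proposition 2.3 now gives coherence and depth at most $k$. The galleries also show that each $R_X$ is generated by the $R_i$ with $\alpha_i\notin X$. ∎

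**Definition 3.5 (translation).** Let $\varphi$ be a formula in $\Box_1,\Box_2,\Box_3$, and let $c,t,g,t',g'$ be fresh variables. Obtain $\varphi^*$ by recursively replacing $\Box_i\psi$ with $K_i(c\to\psi^*)$. Define the $\mathcal{ELD}$-formula $\varphi^\sharp=c\wedge\varphi^*\wedge E_{123}^k\chi$, where
$$\chi=\mathrm{Tight}(\{1,2\},3,t,g)\wedge\mathrm{Tight}(\{1,3\},2,t',g')\wedge\bigwedge_{\psi\in\mathrm{Sub}(\varphi)}\ \bigwedge_{i<j\le3}(\psi^*\to D_{ij}\psi^*).$$

**Lemma 3.6.** *If $\varphi$ is satisfiable on a commuting frame $\mathfrak F$, then $\varphi^\sharp$ is satisfiable on $\mathfrak F^\circ$.*

**Proof.** Make $c,t,g,t',g'$ true exactly over the positions $0,\ k-1,\ -1,\ -(k-1),\ 1$, respectively. The states over $0$ form a copy of $\mathfrak F$. Copy the valuation there, so that $\varphi^*$ holds at some $c$-state. The last conjunct of $\chi$ holds because each $D_{ij}$ is interpreted by equality.

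Every walk on the cycle lifts from any state over its starting position, by keeping the representative $v$. This gives (T1) for both forcing formulas.

The two arcs from $k-1$ to $-1$ have lengths $k$ and $k+1$. A walk of $k$ steps from a $t$-state to a $g$-state must therefore follow the shorter arc without pausing. Its word is in $\{1,2\}^{k-1}3$, and its penultimate position is $0$. This is (T2). The same argument applies to $t'$ and $g'$. ∎

**Lemma 3.7.** *If $\varphi^\sharp$ is satisfiable on a frame in $\mathsf{Coh}(k,\infty)$, then $\varphi$ is satisfiable on a product. If the frame is finite, the product can be taken finite.*

**Proof.** Work in the $\{1,2,3\}$-component of a state satisfying $\varphi^\sharp$. There $\chi$ holds everywhere. By symmetry, each $\psi^*$ has the same truth value at both ends of any $D_{ij}$-step.

Write $X_i=C(i)$, and put
$$P_1=R_{X_2\cap X_3},\qquad P_2=R_{X_1\cap X_3},\qquad P_3=R_{X_1\cap X_2}.$$
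By (1), the $P_i$-classes are the components of the group $\{1,2,3\}\setminus\{i\}$. Let $U_i$ be the set of $P_i$-classes that contain a $c$-state. Let $h$ send each $c$-state to its triple of classes.

*The map $h$ is onto $U_1\times U_2\times U_3$.* Let $s_1,s_2,s_3$ be $c$-states. Lemma 3.2 gives $c$-states $w,w'$ with
$$s_2\,P_2\,w\,R_2\,s_1\qquad\text{and}\qquad s_3\,P_3\,w'\,R_3\,w .$$
Since $R_j\subseteq P_i$ for $i\ne j$, we have $w'\,P_i\,s_i$ for each $i$.

Next we use distributivity of sets, and apply (1) to other capability functions:
$$P_2\cap P_3=R_{X_1\cap(X_2\cup X_3)}=(R_{X_1}\cup R_{X_2\cup X_3})^+, \tag{2}$$
$$P_1\cap P_2\cap P_3=R_{\bigcap_{i<j}(X_i\cup X_j)}=\Big(\bigcup_{i<j}R_{X_i\cup X_j}\Big)^+. \tag{3}$$
By (3), the variables of $\varphi$ are constant on the fibres of $h$. They thus induce a valuation on the product.

We show by induction on $\psi\in\mathrm{Sub}(\varphi)$ that a $c$-state $s$ satisfies $\psi^*$ iff $h(s)$ satisfies $\psi$. Only the modal cases need attention. We treat $\Box_1\psi$; the other two follow by permuting the indices in (2).

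Suppose $h(s)\models\Box_1\psi$, and let $s'$ be a $c$-state with $s\,R_1\,s'$. Then $h(s)\sim_1h(s')$, so $s'\models\psi^*$ by induction.

Conversely, suppose $s\models K_1(c\to\psi^*)$. Any $\sim_1$-neighbour of $h(s)$ is $h(s')$ for a $c$-state $s'$ with $s\,(P_2\cap P_3)\,s'$. The formula $K_1(c\to\psi^*)$ is preserved along $R_1$-steps, since $R_1$ is an equivalence relation. It is preserved along $D_{23}$-steps by $\chi$. By (2) it holds at $s'$. Reflexivity gives $s'\models\psi^*$, and hence $h(s')\models\psi$. ∎

Lemmas 3.4, 3.6 and 3.7 show that, for $m\ge3$, the formula $\varphi$ is satisfiable on a product iff $\varphi^\sharp$ is satisfiable on $\mathsf{Coh}(k,m)$. With Fact 3.1 we obtain the following.

**Theorem 3.8.** *Let $n,m\ge3$ and $3\le k<\infty$. Satisfiability of $\mathcal{ELD}$-formulas on $\mathsf{Coh}(k,m)$ is undecidable. Some $\mathcal{ELD}$-formula is satisfiable on this class but on none of its finite members.* ∎

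#### 3.2.2 Proof by testing finite frames

**Lemma 3.9.** *Let $n,m\ge3$ and $3\le k<\infty$. Let $L$ be the logic of $\mathsf{Coh}(k,m)$ in a language containing $D$. A finite connected commuting frame $\mathfrak F$ validates $\mathbf{S5}^3$ iff $\mathfrak F^\circ$ validates $L$.*

**Proof.** Suppose that $\mathfrak F$ does not validate $\mathbf{S5}^3$. Then it satisfies some $\varphi$ that no product satisfies. By Lemma 3.7, $\neg\varphi^\sharp\in L$. By Lemma 3.6, $\mathfrak F^\circ$ refutes this formula.

Suppose that $\mathfrak F$ validates $\mathbf{S5}^3$. We use its Jankov–Fine formula, as in [6]. Take a variable $p_v$ for each $v\in V$, and assert under $\Box_1\Box_2\Box_3$ that:

- exactly one $p_v$ holds;
- $p_v\to\Diamond_ip_{v'}$, whenever $v\sim_iv'$;
- $p_v\to\neg\Diamond_ip_{v'}$, otherwise.

This formula is satisfiable on $\mathfrak F$, and hence on some product $\mathfrak P$. The valuation defines a bounded morphism $f:\mathfrak P\to\mathfrak F$, which is onto because $\mathfrak F$ is connected. It is also a bounded morphism for each $\sim_I$.

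Consequently $(x,[u])\mapsto(x,[f(u)])$ is a surjective bounded morphism $\mathfrak P^\circ\to\mathfrak F^\circ$ for the $R_i$, and so for all the equivalence relations they generate. By Lemma 3.4, $\mathfrak P^\circ$ validates $L$. Therefore so does $\mathfrak F^\circ$. ∎

**Theorem 3.10.** *Let $n,m\ge3$ and $3\le k<\infty$. The logic of $\mathsf{Coh}(k,m)$ has no finite axiomatization in any of the four languages containing $D$.*

**Proof.** Modus ponens and necessitation preserve validity on $\mathfrak F^\circ$. So does the induction rule, because $C_G$ is interpreted there by the transitive closure of the union of its members' relations. Given a finite axiomatization, we could thus decide whether a finite $\mathfrak F^\circ$ validates the logic by testing the axioms.

We could then decide whether a finite frame validates $\mathbf{S5}^3$. First check that it is a commuting frame, which is necessary. Then apply Lemma 3.9 to each connected component. This contradicts Fact 3.1. ∎

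#### 3.2.3 Proof by adding paths

Equations (2) and (3) use coherence under capability functions other than the given one. With a fourth agent, undecidability requires neither this assumption nor distributed knowledge.

Call a model *$k$-aligned* if, for its own capability function, $C_G$, $F_G$ and $E_G^k$ have the same accessibility relation for every $G$. Then the $R_a$ are equivalence relations, and every $G$-component has diameter at most $k$.

Every Kripke frame with these two properties arises in this way. Take $A=\wp(\mathsf{Ag})$ and $C(a)=\{S\mid a\in S\}$. Put $S\in E(s,t)$ iff $s,t$ lie in the same $S$-component, where $\emptyset$-components are singletons. By Sahlqvist's theorem, the $\mathcal{EL}$-logic of $k$-aligned models is therefore
$$\mathbf{S5}_n\oplus\{E_G^kp\to E_G^{k+1}p\mid G\text{ a group}\}.$$

**Theorem 3.11.** *For $n\ge4$ and $4\le k<\infty$, satisfiability of $\mathcal{EL}$-formulas in $k$-aligned models is undecidable.*

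**Proof.** Name four agents $1,2,3,4$, and let $i,j$ range over distinct members of $\{1,2,3\}$. Obtain $\varphi^\flat$ by recursively replacing $\Box_i\psi$ with $E_{\{i,4\}}^k(c\to\psi^\flat)$. With fresh variables $c,t_i,g_i$, consider
$$c\wedge\varphi^\flat\wedge E_{1234}^k\bigwedge_{i\ne j}\mathrm{Tight}(\{i,4\},j,t_i,g_j). \tag{4}$$
By Fact 3.1, it suffices to show that (4) has a $k$-aligned model iff $\varphi$ is satisfiable on a commuting frame.

Given a model of (4), take the $c$-states in the $\{1,2,3,4\}$-component of the satisfying state. Let $\sim_i$ mean lying in the same $\{i,4\}$-component. If $s\sim_jx\sim_is'$, Lemma 3.2 gives $w$ with $s\sim_iw\sim_js'$. So this is a commuting frame, and it satisfies $\varphi$.

Conversely, let $\varphi$ be satisfied on a commuting frame $(V,\sim_1,\sim_2,\sim_3)$, which we may take countable. Start with $R_i={\sim_i}$, give all other agents equality, and make $c$ true exactly on $V$. Below, the classes of a new state are singletons unless specified.

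*The initial paths.* To each $\sim_i$-class attach a path of $k-1$ new states with word $i\,4\,i\,4\cdots$. Its first state joins the given $R_i$-class, and each later edge forms a two-element class. Make $g_i$ true at its first state and $t_i$ at its last. Call these states *marked*.

Conditions (T1) and (T2) hold for each forcing formula. Indeed, a $t_i$-state needs $k-1$ steps to reach $V$, and then a $j$-step to reach a $g_j$-state. We also have:

> (†) If a $t_i$-state and a $g_j$-state share a $G$-component, where $G\subseteq\{i,j,4\}$, then $G=\{i,j,4\}$ and their $G$-distance is $k$.

Here any connecting walk uses all three agents. If one exists, commutativity makes the underlying $\sim_i$-class and $\sim_j$-class intersect, which gives the distance.

*Reducing distances.* Suppose that $s,s'$ share a $G$-component, with $G\subseteq\{1,2,3,4\}$, and that their $G$-distance exceeds $k$. Join them by a path with $k$ edges and $k-1$ new states. Its word is over $G$, uses every member of $G$, and has no equal adjacent letters. The first and last new states join the corresponding classes of $s$ and $s'$, which we call the *end classes*.

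If $G$ has the form $\{i,j,4\}$, choose the end letters so that neither end class contains a marked state other than its own endpoint $s$ or $s'$. This is possible because every state had a singleton class for some agent of $G$ when it was introduced, and no marked state is later added to such a class. Any two end letters can be completed to a suitable word. For length $4$, use $abca$ or $abcb$. To lengthen the word, insert the third letter between two adjacent ones.

For every group $H$, this operation leaves the $H$-components unchanged on old states. If $G\subseteq H$, the endpoints were already connected. Otherwise the new path contains an edge outside $H$. Hence (†) is preserved, and so is (T1).

For (T2), suppose that an $\{i,j,4\}$-walk of $k$ steps from a $t_i$-state to a $g_j$-state visits new states. There are two cases.

- *It crosses from one end class to the other.* This takes all $k$ steps. So $G\subseteq\{i,j,4\}$, and the two marked states share a $G$-component. By (†), $G=\{i,j,4\}$ and their distance is $k$. By the choice of end classes they are $s$ and $s'$, a contradiction.
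- *Each visit enters and leaves through the same end class.* Replacing each visit by one step gives a shorter walk among old states. Lengthening it with stationary $4$-steps at the end contradicts the old (T2).

Repeat the operation so that every triple $(G,s,s')$ is eventually treated. In the union, all components have diameter at most $k$. Conditions (T1) and (T2) hold because walks are finite. The $\{i,4\}$-components still induce $\sim_i$ on $V$. Thus (4) has a $k$-aligned model. ∎

### 3.3 Matching upper bounds

None of the restrictions on $n,m,k$ in Theorem 3.8 can be dropped. The following lemma is proved in the Appendix.

**Lemma 3.12.**

1. *Suppose that $k=\infty$ or $\min(n,m,k)\le2$. Every formula satisfiable on $\mathsf{Coh}(k,m)$ is satisfiable on a member with at most $2^n$ abilities and a computably bounded number of states.*
2. *A formula is valid on $\mathsf{Coh}(\infty,\infty)$ iff replacing each $F_G$ by $C_G$ gives a validity of classical S5 with common and distributed knowledge.*

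The first item gives decidability by exhaustive search. The second gives a finite axiomatization for all coherent frames: add $F_Gp\leftrightarrow C_Gp$ to the classical system (see [14]). Combining the first item with Theorem 3.8 completes the classification.

**Theorem 3.13.** *Let $n\ge2$ and $k,m\in\{1,2,\dots,\infty\}$. In each of the four languages containing $D$, the logic of $\mathsf{Coh}(k,m)$ is undecidable iff $n\ge3$, $m\ge3$ and $3\le k<\infty$.* ∎

## 4 Conclusion

On coherent frames, strong completeness for field knowledge requires a bound on the depth. With at least three agents and distributed knowledge, imposing only such a bound $k\ge3$ destroys both decidability and finite axiomatizability. Since finite coherent frames have finite depth, Lemma 3.12 shows that these undecidable logics form a descending chain whose intersection is the decidable classical logic.

Our lower bounds do not exclude decidable logics for smaller classes defined by further conditions. We have not classified the frame logics without distributed knowledge, nor the aligned models with $n\le3$ or $k\le3$. We also leave open which of the decidable logics of bounded depth are finitely axiomatizable.

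## References

[1] H. Andréka, I. Németi and J. van Benthem. Modal languages and bounded fragments of predicate logic. *Journal of Philosophical Logic* 27 (1998), 217–274.

[2] K. Auinger, J. Bitterlich and M. Otto. Finite approximation of free groups I: the F-inverse cover problem. arXiv:2208.03273.

[3] F. Buekenhout and A. M. Cohen. *Diagram Geometry*. Springer, 2013.

[4] F. Canavoi and M. Otto. Common knowledge and multi-scale locality analysis in Cayley structures. *LICS 2017*.

[5] D. Gabbay, A. Kurucz, F. Wolter and M. Zakharyaschev. *Many-Dimensional Modal Logics: Theory and Applications*. Elsevier, 2003.

[6] R. Hirsch, I. Hodkinson and A. Kurucz. On modal logics between K×K×K and S5×S5×S5. *Journal of Symbolic Logic* 67 (2002), 221–234.

[7] R. Jansana. Some logics related to von Wright's logic of place. *Notre Dame Journal of Formal Logic* 35 (1994), 88–98.

[8] J. S. Johnson. Nonfinitizability of classes of representable polyadic algebras. *Journal of Symbolic Logic* 34 (1969), 344–352.

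[9] M. Kracht. *Tools and Techniques in Modal Logic*. Elsevier, 1999.

[10] X. Liang and Y. N. Wáng. Epistemic logic over similarity graphs: common, distributed and mutual knowledge. arXiv:2310.00264.

[11] X. Liang and Y. N. Wáng. Field knowledge as a dual to distributed knowledge: a characterization by weighted modal logic. *LNGAI 2024*, College Publications, 9–31. arXiv:2407.00687.

[12] X. Liang and Y. N. Wáng. Epistemic skills: reasoning about knowledge and oblivion. arXiv:2504.01733.

[13] R. Maddux. The equational theory of CA₃ is undecidable. *Journal of Symbolic Logic* 45 (1980), 311–316.

[14] Y. N. Wáng and T. Ågotnes. Simpler completeness proofs for modal logics with intersection. *DaLí 2020*.

## Appendix: Proof of Lemma 3.12

We use variants of filtration (see, e.g., [9]). Replace each $C_G$ in the given formula $\varphi$ by $F_G$. Fix a finite $A$ and a capability function.

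A *source* is a Kripke model satisfying $\varphi$ in which the modalities with ability set $X$ are interpreted by an equivalence relation $Q_X$. By Lemma 2.5, a coherent model of $\varphi$ gives a source with $|A|\le\min(m,2^n)$ and $Q_X=R_X$. The *type* of a state is the set of subformulas of $\varphi$ true there. Let $T$ be the set of types that occur, so $|T|\le2^{|\varphi|}$.

Suppose that the rows of a table over $A$ are labelled with members of $T$, which determine its valuation. Assume, for each ability set $X$ of a modality in $\varphi$, that:

- **(a)** the labels within an $R_X$-class agree on the formulas $\Box\psi$ whose box has ability set $X$;
- **(b)** each $R_X$-class carries all the types of some $Q_X$-class.

Then every row satisfies exactly the subformulas in its label, by induction. Indeed, if $\Box\psi$ is in a label, (a) and reflexivity put $\psi$ in all labels of its class. If it is not, (a) and (b) supply a label in that class without $\psi$.

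### A.1 Unbounded depth

Suppose that the source has equivalence relations $\rho_\alpha$, for $\alpha\in A$, such that $Q_X$ is generated by those with $\alpha\notin X$. For a coherent source, take $\rho_\alpha=R_{A\setminus\{\alpha\}}$ and use Proposition 2.3.

Whenever two distinct types occur at $\rho_\alpha$-related states, let $e$ be the transposition of $T$ exchanging them. Define $\gamma_{\alpha,e}\in\mathrm{Sym}(T)^{\wp(A)}$ to have $J$-component $e$ if $\alpha\in J$, and the identity otherwise. Let $\Gamma_I$ be the group generated by the $\gamma_{\alpha,e}$ with $\alpha\in I$.

The endomorphism $(g_J)_J\mapsto(g_{I\cap J})_J$ fixes the generators with $\alpha\in I$ and sends the others to the identity. It therefore fixes $\Gamma_I$ pointwise and maps $\Gamma_{I'}$ into $\Gamma_{I\cap I'}$. Hence
$$\Gamma_I\cap\Gamma_{I'}=\Gamma_{I\cap I'} .$$

Form a table with one row for each $g\in\Gamma_A$, whose entry in column $\alpha$ is the coset $g\Gamma_{A\setminus\{\alpha\}}$. Rows $g,h$ agree on $X$ iff $g^{-1}h\in\Gamma_{A\setminus X}$. So the rows are distinct. Writing $g^{-1}h$ as a product of generators of this subgroup, with $X$ the set of all columns on which they agree, gives a gallery. The table is thus coherent, with at most $(|T|!)^{2^{|A|}}$ rows.

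Choose a type $\tau$ containing $\varphi$, and label $g$ by $\tau g_A$, with permutations acting on the right. The labels in an $R_X$-class form an orbit of $\Gamma_{A\setminus X}$. Each generator of this group exchanges the types of two $Q_X$-related states, which gives (a). Each $Q_X$-class is connected by $\rho_\alpha$-steps with $\alpha\notin X$, so its types lie in one orbit. This gives (b), and proves the first item for $k=\infty$.

For the second item, every coherent model is a classical S5 model with $F_G=C_G$. Conversely, take a classical model with relations $\sim_a$. Let the abilities be the groups $S$, and put
$$\rho_S=\bigcap_{a\in S}\sim_a,\qquad C(a)=\{S\mid a\notin S\}.$$
The abilities outside the ability set of $D_G$ are the $S\supseteq G$, and their relations generate $\bigcap_{a\in G}\sim_a$. Those outside the ability set of $F_G$ are the $S$ meeting $G$, and their relations generate $(\bigcup_{a\in G}\sim_a)^+$. So the classical model is a source of the required form, and the construction applies.

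### A.2 The possible shapes for finite depth

Now let $k$ be finite and $\min(n,m,k)\le2$. The source is a table. Call it a *star* if it has a row $o$ from which every other row differs in exactly one column. A table with at most one nonconstant column is a star. We reduce to two cases:

- **(S)** the table is a star;
- **(P)** $k\ge2$, and the nonconstant columns are $\alpha,\beta$ and, only if $n=2$, possibly one more column $\iota$ that no agent has.

*Case $k=1$.* Apply the depth bound to $\{\alpha\}$ and $A\setminus\{\alpha\}$. Rows that differ in $\alpha$ then differ nowhere else, so (S) holds. From now on let $k\ge2$.

*Case $m\le2$.* The reduction is immediate.

*Case $n=2$.* After the merging in Lemma 2.5, there is at most one ability for each subset of the agents. If an ability is shared by both, keep only the rows that agree on it with the row satisfying $\varphi$. Truth is preserved, since every ability set contains it. The depth bound is preserved, by adding it to the sets in (1). This leaves (S) or (P).

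*Case $n\ge3$, $k=2$.* Two rows cannot differ in three columns $\alpha,\beta,\gamma$. Otherwise the ability sets $A\setminus\{\alpha\}$, $A\setminus\{\beta\}$ and $\{\alpha,\beta\}$ would require a walk of three steps.

Suppose that at least three columns are nonconstant. By Proposition 2.3, there are rows $o,u,v$ such that $u$ differs from $o$ only in some column $\alpha$, and $v$ differs from $o$ only in some $\beta\ne\alpha$.

Let $w$ be any row that differs from $o$ in a third column $\gamma$; at least one exists. It differs from each of $o,u,v$ in at most one of $\alpha,\beta$. This forces it to agree with $o$ on both. Comparison with $u$ then shows that $w$ differs from $o$ only in $\gamma$.

Every remaining row agrees with $o$ outside $\{\alpha,\beta\}$. Comparison with $w$ shows that it differs from $o$ in at most one column. So (S) holds.

### A.3 Small tables for these shapes

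*Shape (S).* For each column, call the rows that differ from $o$ there its *arm*. Keep $o$ and one row of each type occurring in each arm. The result has galleries of at most two steps, and of at most one step if $k=1$. In a star, one $R_X$-class consists of $o$ and the arms outside $X$, and all other classes are singletons. So (a) and (b) hold.

*Shape (P).* Call the set of types in a class its *kind*. Let $B$ consist of the pairs $(P,Q)$ such that some row has an $R_{\{\alpha\}}$-class of kind $P$ and an $R_{\{\beta\}}$-class of kind $Q$. Let $\mathcal Z_{P,Q}$ be the set of kinds of the $R_{\{\alpha,\beta\}}$-classes of such rows.

Put $q=2^{|T|}$. Choose surjections $z_{P,Q}:\mathbb Z_q\to\mathcal Z_{P,Q}$, and $e_Z:\mathbb Z_q\to Z$ for each kind $Z$. In the columns $\alpha,\beta,\iota$, the new table has the rows
$$\big((P,i),(Q,j),l\big),\qquad (P,Q)\in B,\quad i,j,l\in\mathbb Z_q .$$
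Label this row by $e_Z(l)$, where $Z=z_{P,Q}(i+j)$. If $\iota$ is absent, each such $Z$ is a singleton and we omit $l$. Constant columns are kept.

Fixing the first two entries gives exactly the types in $Z$. Fixing only the first gives $P$, fixing only the second gives $Q$, and fixing neither gives $T$. No ability set contains $\iota$, so (a) and (b) hold.

It remains to bound the depth. First omit $\iota$. New rows that share an entry in $\alpha$ or $\beta$ are at most one step apart. For any other two, choose source rows witnessing their pairs in $B$. These are joined by a walk of exactly $k$ steps that alternates between $R_{\{\alpha\}}$ and $R_{\{\beta\}}$.

The walk uses a sequence of $k$ classes, and the kinds of consecutive classes form pairs in $B$. Attach indices to these kinds so that the first is an entry of the starting row and the last is an entry of the final row. This is possible because $k\ge2$. Consecutive entries then give a gallery of at most $k$ steps.

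If $\iota$ is present, then $n=2$, and the table is the product of the preceding one with $\mathbb Z_q$. Let two rows agree on $X\cap Y$. Their projections are joined by a walk of $k\ge2$ steps alternating between $R_X$ and $R_Y$. If the rows differ in $\iota$, one of $X,Y$ omits $\iota$, and we change that entry during a step of the corresponding relation. So the table is coherent, of depth at most $k$.

In both shapes every type occurs, and the number of rows is computably bounded. ∎
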